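# CUBOIDS AND STRICTLY NON-POLAR SETS: SHORTER PROOFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdi, Cornuéjols, Guričanová and Lee proved a structure theorem for strictly non-polar sets of degree $k\ge 2$. Among other things, it bounds their dimension by $2k+1$ and shows that equality yields an ideal minimally non-packing cuboid. We give a short proof of the whole theorem, in which one double count supplies both the bound and the structure at equality. The proof also shows that, for $k\geq 2$, equality holds only for the five-dimensional set $R_5$, up to isomorphism. This answers a question of theirs. Our two lemmas on cuboids further give short proofs of their locality theorems and of the equivalence between the Polarity Conjecture and the $\tau=2$ Conjecture.

**Contents.** 1. Introduction · 2. Minors of cuboids · 3. Strictly non-polar sets of a given degree · 4. Cube-idealness and the two conjectures · 5. Concluding remarks and an open question

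## 1. INTRODUCTION

A *clutter* $\mathcal C$ is a family of pairwise incomparable subsets, its *members*, of a finite ground set $E$. A *cover* is a set meeting all members. Write $\tau(\mathcal C)$ for the least size of a cover and $\nu(\mathcal C)$ for the largest number of pairwise disjoint members. The clutter *packs* if $\tau=\nu$, and it is *ideal* if all extreme points of
$$Q(\mathcal C):=\{w\in\mathbb R^E_+ : w(C)\ge 1\ \ \forall C\in\mathcal C\}$$
are integral. By convention $\{\emptyset\}$ has $\tau=\nu=\infty$, so it packs. Every clutter with $\tau\le1$ packs as well.

For disjoint $I,J\subseteq E$, the *minor* $\mathcal C\setminus I/J$ consists of the minimal sets $C-J$ with $C\in\mathcal C$ and $C\cap I=\emptyset$. It is *proper* if $I\cup J\neq\emptyset$. Minors of ideal clutters are ideal [10]. A clutter has the *packing property* if all its minors pack. It is *minimally non-packing* if it does not pack but its proper minors do.

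Now let $S\subseteq\{0,1\}^n$, where the *dimension* $n$ is always at least $1$. Points of $S$ are *feasible*, and points of its complement $\overline S$ are *infeasible*. For $x\in\{0,1\}^n$ put
$$C_x:=\{2i-1: x_i=1\}\cup\{2i:x_i=0\},\qquad \operatorname{cuboid}(S):=\{C_x:x\in S\}.$$
Each $C_x$ has exactly one element in each *pair* $\{2i-1,2i\}$. The *induced clutter* $\operatorname{ind}(S\triangle z)$ at a point $z\in\{0,1\}^n$ consists of the minimal sets $\{i:x_i\ne z_i\}$ with $x\in S$. Up to the names of its elements, it is the minor $\operatorname{cuboid}(S)/C_z$. We write $\operatorname{ind}(S)$ when $z=\mathbf 0$.

### 1.1. The dimension theorem

To *twist* coordinate $i$ is to replace $x_i$ by $1-x_i$. Sets that differ by twists and relabelings of coordinates are *isomorphic*. A *face* of $\{0,1\}^n$ is obtained by fixing some coordinates and leaving the others *free*; a *facet* fixes exactly one. A *restriction* of $S$ is its intersection with a face, read in the free coordinates. A *projection* drops coordinates, and a *minor* of $S$ is a projection of a restriction. These are *proper* if some coordinate is lost.

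The points $x$ and $\mathbf 1-x$ are *antipodal*. More generally, an *antipodal pair* of a face consists of two feasible points of that face that differ in all its free coordinates. Following [1], we call $S$

- *polar* if it contains antipodal points or its points agree on a coordinate;
- *strictly polar* if all its restrictions, including $S$, are polar;
- *strictly non-polar* if it is not polar but its proper restrictions are;
- *minimally non-polar* if it is not polar but its proper minors are;
- *critically non-polar* if it is strictly non-polar and every facet has an antipodal pair.

Non-polar sets have dimension at least $3$. Two points are *neighbors* if they differ in one coordinate. The *degree* of $S$ is the largest number of infeasible neighbors of an infeasible point. The *reflective product* of two sets is $S_1*S_2:=(S_1\times S_2)\cup(\overline{S_1}\times\overline{S_2})$.

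Abdi, Cornuéjols and Pashkovich [2] bounded the dimension of a strictly non-polar set of degree at most $k$, for $k\ge1$, by $4k+1$. Abdi, Cornuéjols, Guričanová and Lee [1] replaced this bound by the following theorem. We take it as the main theorem of [1]: it has the longest proof there, and their enumeration of ideal minimally non-packing clutters rests on it.

**Theorem 1.1** ([1], Theorem 1.20). *Let $S\subseteq\{0,1\}^n$ be strictly non-polar of degree $k\ge2$.*

1. *We have $k\le n\le 2k+1$.*
2. *Suppose $n=k+1$ and $S$ is not minimally non-polar. Then, up to isomorphism,¹ $x_k=x_{k+1}$ throughout $S$, and dropping coordinate $k+1$ leaves a critically non-polar reflective product.*
3. *If $n\ge k+2$, then $S$ is critically non-polar.*
4. *If $n=2k+1$, then $|S|=2^{n-1}$, each infeasible point has exactly $k$ infeasible neighbors, and $\operatorname{cuboid}(S)$ is ideal and minimally non-packing.*

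> ¹ The statement in [1] mentions only relabeling, but its proof also twists. The set $\{0010,1110,0101,1001\}$ shows that twisting is needed.

The proof is in §3, with two lemmas from §2. It becomes short partly because case (4) has only one instance. Let
$$R_5:=\{0000,1000,1100,1110,1111,0111,0011,0001\}*\{0\}\subseteq\{0,1\}^5 .$$

**Theorem 1.2.** *If a strictly non-polar set has degree $k\ge 2$ and dimension $2k+1$, then $k=2$ and the set is isomorphic to $R_5$.*

This answers Question 6.4 of [1]. The case $k=2$ is due to [2], and the case $k=3$ was settled by computer in [1].

### 1.2. Locality and the Polarity Conjecture

The same two lemmas lead to the other general results of [1] on idealness and packing. The set $S$ is *cube-ideal* if $\operatorname{conv}(S)$ is defined by $\mathbf 0\le x\le\mathbf 1$ together with *generalized set covering inequalities*
$$\sum_{i\in I}x_i+\sum_{j\in J}(1-x_j)\ge1,\qquad I,J\subseteq[n]. \tag{$*$}$$
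We let $I$ and $J$ overlap. This is harmless, since $(*)$ then holds on all of $[0,1]^n$.

**Theorem 1.3** ([1], Theorems 1.6 and 1.8). *For $S\subseteq\{0,1\}^n$, the following are equivalent: (i) $\operatorname{cuboid}(S)$ is ideal; (ii) all induced clutters of $S$ are ideal; (iii) $S$ is cube-ideal.*

The *$\tau=2$ Conjecture* [4] asserts that $\tau=2$ for all ideal minimally non-packing clutters. The *Polarity Conjecture* [1] asserts that idealness and the packing property coincide for cuboids of strictly polar sets. Every clutter with the packing property is ideal [4], so only the reverse implication is conjectural.

**Theorem 1.4** ([1], Theorem 1.14). *The two conjectures are equivalent.*

Theorems 1.3 and 1.4 are proved in §4. We do not revisit the computer enumeration or the matroid results of [1].

### 1.3. What is borrowed, and what is simpler

The idea of applying Mantel's theorem to the points at distance two from a given point comes from [1], Lemma 6.2. The pigeonhole argument of our Claim 1 is also in [1], where it is used only after the bound has been proved. Our proof differs in three ways.

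- We first make feasible and infeasible points interchangeable. A single forbidden configuration and a single average over the hypercube then give the bound, the regularity and the local structure together.
- A look at one four-dimensional face shows that equality forces $k=2$. The induced clutters then have pairwise disjoint members. So part (4) needs no delta minors, no products of clutters, and no appeal to Lehman's theorem on minimally non-ideal clutters [7].
- Parts (2) and (3) come from one lemma, without the theory of reflective products developed in [1], §5.

Lemma 2.1 is derived from Lehman's theorem in [1]. Abdi and Lee ([3], Lemma 2.6 and Theorem 2.7) later gave an elementary proof, by showing that no set meets every member of a minimally non-ideal clutter exactly once. We apply the same idea directly to an extreme point. Lemma 2.2 condenses arguments from [1], §3.

In §4, the counterexample construction is that of [1], and the treatment of cube-idealness uses resolution in the spirit of Hooker [6]; see also [5, 9]. Beyond basic polyhedral facts, the only outside result used for Theorems 1.1–1.3 is Mantel's theorem.

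## 2. MINORS OF CUBOIDS

### 2.1. Extreme points

**Lemma 2.1.** *The cuboid of $S$ is ideal if, and only if, all induced clutters of $S$ are ideal.*

*Proof.* ($\Rightarrow$) Induced clutters are minors of the cuboid.

($\Leftarrow$) Let $w$ be an extreme point of $Q:=Q(\operatorname{cuboid}(S))$. If $w$ has a zero in every pair, then it vanishes on some $C_z$. The face of $Q$ on which these coordinates vanish is a copy of $Q(\operatorname{ind}(S\triangle z))$, so $w$ is integral.

Otherwise $w$ is positive on both elements of some pair $P$. Every member meets $P$ exactly once. Hence $\chi_P$ and $w':=(w-t\chi_P)/(1-t)$ lie in $Q$ for small $t>0$. Since $w=t\chi_P+(1-t)w'$ is extreme, $w=\chi_P$. $\square$

### 2.2. Minors that pack

**Lemma 2.2.** *A minor $\mathcal M=\operatorname{cuboid}(S)\setminus I/J$ packs in each of these cases:*

- *(a) $\tau(\mathcal M)=2$ and $S$ is strictly polar;*
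- *(b) $\tau(\mathcal M)=2$, $S$ is critically non-polar, and $I\cup J\ne\emptyset$;*
- *(c) $\tau(\mathcal M)\ge3$ and all induced clutters of $S$ have the packing property.*

*Proof.* **(c)** If $J$ missed a pair $P$, then $P-I$ would be a cover of $\mathcal M$ of size at most two. So $J$ contains some $C_z$, and $\mathcal M$ is a minor of an induced clutter.

**(a), (b)** Let $T:=\{x\in S:C_x\cap I=\emptyset\}$. It is enough to find $x,y\in T$ with $C_x\cap C_y\subseteq J$, for then $C_x-J$ and $C_y-J$ contain disjoint members of $\mathcal M$. In case (b) with $I=\emptyset$, pick $e\in J$ and take an antipodal pair of the facet $\{x:e\in C_x\}$.

In the remaining cases, let $K$ be the set of elements common to all $C_x$ with $x\in T$. As $\tau(\mathcal M)=2$, we have $K\subseteq J$ and $|T|\ge2$. Let $\Phi$ be the smallest face containing $T$. It lies within the face $\{x:C_x\cap I=\emptyset\}$, so $S\cap\Phi=T$, and $\Phi$ is proper if $I\ne\emptyset$. Thus the restriction of $S$ to $\Phi$ is polar. By minimality of $\Phi$, its points agree on no free coordinate. So $\Phi$ has an antipodal pair $x,y$, and $C_x\cap C_y=K\subseteq J$. $\square$

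**Corollary 2.3** (see [1], Theorems 1.11 and 3.6). *Suppose all induced clutters of $S$ have the packing property. If $S$ is strictly polar, then its cuboid has the packing property. If $S$ is critically non-polar, then its cuboid is minimally non-packing.*

*Proof.* Apply Lemma 2.2, and note that the cuboid of a non-polar set has $\tau=2$ and $\nu=1$. $\square$

## 3. STRICTLY NON-POLAR SETS OF A GIVEN DEGREE

### 3.1. A facet without an antipodal pair

Call a set $A$ *symmetric* if it equals $\mathbf 1-A:=\{\mathbf 1-y:y\in A\}$.

**Lemma 3.1.** *Let $S\subseteq\{0,1\}^n$ be strictly non-polar of degree $k$, and suppose the facet $x_n=0$ has no antipodal pair. Then $n\le k+1$. If $n=k+1$ and the facet $x_n=1$ has no antipodal pair either, then $S$ is isomorphic to*
$$(A\times\{00\})\cup(\overline A\times\{11\}),$$
*where $A$ and $\overline A$ are nonempty and symmetric.*

*Proof.* The restriction to $x_n=0$ is polar, so its points agree on a coordinate. Up to isomorphism, then, all points $(y,0,0)$ with $y\in\{0,1\}^{n-2}$ are infeasible. Each of them has $n-2$ infeasible neighbors of this same form. One of the antipodal points $(y,1,0)$ and $(\mathbf 1-y,0,1)$ is infeasible, and it is a further neighbor of $(y,0,0)$ or of $(\mathbf 1-y,0,0)$. Hence $k\ge n-1$.

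For the second statement, put
$$A:=\{y:(y,1,0)\in S\},\qquad B:=\{y:(y,0,1)\in S\}.$$
Since $k=n-1$, every $y$ lies in $A\cup B$. Since $S$ has no antipodal points, $A\cap(\mathbf 1-B)=\emptyset$. Comparing sizes gives $B=\overline A=\mathbf 1-B$, so $A$ and $B$ are symmetric. Neither is empty, as otherwise the points of $S$ would agree on coordinate $n$ or $n-1$.

The feasible points of the facet $x_n=1$ also agree on a free coordinate. They include $(y,0,1)$ and $(\mathbf 1-y,0,1)$ for $y\in B$, so they all have $x_{n-1}=0$. Thus $S=(A\times\{10\})\cup(\overline A\times\{01\})$, and we twist coordinate $n-1$. $\square$

*Proof of Theorem 1.1 (2) and (3).* Part (3) is the first statement of Lemma 3.1, applied to each facet in turn.

For (2), suppose first that for every coordinate, one of its two facets has an antipodal pair. Then every proper projection of $S$ contains antipodal points. Consider next a projection of a proper restriction $R$. It is polar if $|R|\le1$. Otherwise the smallest face containing $R$ has an antipodal pair, as in Lemma 2.2. Either the projection keeps a coordinate that is fixed on this face, or the pair projects to antipodal points. So $S$ is minimally non-polar, contrary to assumption.

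By Lemma 3.1 we may therefore assume $S=(A\times\{00\})\cup(\overline A\times\{11\})$, with $A$ and $\overline A$ nonempty and symmetric. Dropping the last coordinate leaves $T:=A*\{0\}$. Duplicating a coordinate does not affect polarity, so $T$ is strictly non-polar because $S$ is.

The two facets of the last coordinate of $T$ have antipodal pairs, by symmetry of $A$ and $\overline A$. Consider any other facet, say $y_i=c$. Every $y$ with $y_i=c$ extends to a point of $T$, and by symmetry both $A$ and $\overline A$ contain such a $y$. So the points of $T$ in this facet agree on no free coordinate. Their restriction is polar, so the facet has an antipodal pair. Hence $T$ is critically non-polar. $\square$

### 3.2. Dimension at least $2k+1$

**Theorem 3.2** (Mantel [8]). *A triangle-free simple graph on $m$ vertices has at most $\lfloor m^2/4\rfloor$ edges, with equality only for $K_{\lfloor m/2\rfloor,\lceil m/2\rceil}$.*

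*Proof of Theorem 1.1 (1) and (4).* The inequality $k\le n$ is trivial. Assume $n\ge2k+1$, so that $n\ge5$.

Give a point $x$ the *color* $f(x)=1$ if it is feasible, and $f(x)=0$ otherwise. Write $x^i,x^{ij},\dots$ for the points obtained from $x$ by flipping the indicated coordinates. Put
$$D(x):=\{i:f(x^i)\ne f(x)\},\qquad s(x):=|D(x)|.$$
Let $\Gamma_x$ be the graph on $[n]$ in which distinct $i,j$ are adjacent when
$$f(x^i)=f(x^j)\ne f(x^{ij}).$$
No edge joins $D(x)$ to $[n]-D(x)$. We call these two sets the *sides* of $\Gamma_x$.

**Claim 1.** *Antipodal points have different colors, and $s(x)\ge n-k$ for all $x$.*

*Proof of Claim.* An infeasible point has $s\ge n-k>n/2$. If $x$ and $\mathbf 1-x$ were both infeasible, some $i$ would lie in $D(x)\cap D(\mathbf 1-x)$, and flipping it would give antipodal feasible points. Nor can both be feasible. So the antipodal map swaps the colors, which carries the bound on $s$ over to feasible points. $\diamond$

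**Claim 2.** *Every $\Gamma_x$ is triangle-free.*

*Proof of Claim.* By Claim 1, $\Gamma_x=\Gamma_{\mathbf 1-x}$, so we may take $x$ infeasible. If $ijl$ is a triangle, then $x^i,x^j,x^l$ have one color and $x^{jl},x^{il},x^{ij}$ have the other. The face through $x$ with free coordinates $i,j,l$ then has no antipodal pair. Whichever triple is feasible, it agrees on none of these three coordinates. This is a proper non-polar restriction, a contradiction. $\diamond$

**Claim 3.** *We have $n=2k+1$. For all $x$, $s(x)=k+1$ and $\Gamma_x$ is balanced complete bipartite on each side.*

*Proof of Claim.* Let $m(x)$ count the ordered pairs $(i,j)$ of distinct coordinates with $f(x^i)\ne f(x^{ij})$. Substituting $y=x^i$ gives
$$\sum_x m(x)=(n-1)\sum_y s(y). \tag{3.1}$$
An unordered pair $\{i,j\}$ contributes $1$ to $m(x)$ if $i,j$ are on different sides of $\Gamma_x$. It contributes $2$ if it is an edge, and $0$ otherwise. Writing $s=s(x)$ and applying Theorem 3.2 to each side, we get
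$$m(x)=s(n-s)+2|E(\Gamma_x)|\le s(n-s)+\frac{s^2}{2}+\frac{(n-s)^2}{2}=\frac{n^2}{2}. \tag{3.2}$$
By (3.1) and Claim 1, the average of $m$ is at least $(n-1)(n-k)$. If $n\ge2k+2$, this is at least $(n-1)(n/2+1)>n^2/2$, which is impossible.

So $n=2k+1$, and $(n-1)(n-k)=\lfloor n^2/2\rfloor$. Equality therefore holds everywhere: $s(x)=k+1$ and $m(x)=\lfloor n^2/2\rfloor$ for all $x$. By (3.2),
$$|E(\Gamma_x)|=\frac{k(k+1)}2=\left\lfloor\frac{(k+1)^2}{4}\right\rfloor+\left\lfloor\frac{k^2}{4}\right\rfloor,$$
so both sides are extremal in Theorem 3.2. $\diamond$

This proves (1), and the first two assertions of (4).

**Claim 4.** *We have $k=2$.*

*Proof of Claim.* Suppose $k\ge3$, and take an infeasible $x$. By Claim 3, $\Gamma_x$ has an induced four-cycle in $D(x)$, with parts $\{a,a'\}$ and $\{b,b'\}$, say. Thus
$$x^a,\ x^{a'},\ x^b,\ x^{b'},\ x^{aa'},\ x^{bb'}\in S,\qquad x,\ x^{ab},\ x^{ab'},\ x^{a'b},\ x^{a'b'}\in\overline S.$$
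At $y:=x^b$, the neighbors $y^a,y^{a'},y^b$ are infeasible, while $y^{ab}=x^a$ and $y^{a'b}=x^{a'}$ are feasible. So $ab$ and $a'b$ are edges of $\Gamma_y$. By Claim 2, $aa'$ is not an edge, which means that $y^{aa'}=x^{aa'b}$ is infeasible.

By symmetry, all four neighbors $z^a,z^{a'},z^b,z^{b'}$ of $z:=x^{aa'bb'}$ are infeasible. So $a,a',b,b'$ lie on one side of $\Gamma_z$. Two of them are adjacent in $\Gamma_z$ exactly when flipping the other two in $x$ gives a feasible point. They therefore induce just the two disjoint edges $aa'$ and $bb'$. This cannot happen in a complete bipartite graph. $\diamond$

Hence $n=5$. At an infeasible point $x$, write $D(x)=\{a,b,c\}$, and let $p,q$ be the other two coordinates. By Claim 3, $pq$ is an edge of $\Gamma_x$, so $x^{pq}$ is feasible. Thus
$$\operatorname{ind}(S\triangle x)=\{\{a\},\{b\},\{c\},\{p,q\}\}.$$
At a feasible point the induced clutter is $\{\emptyset\}$. A clutter with pairwise disjoint members is ideal and has the packing property. Moreover, $S$ is critically non-polar by (3). Lemma 2.1 and Corollary 2.3 now show that $\operatorname{cuboid}(S)$ is ideal and minimally non-packing. $\square$

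### 3.3. The extremal set is $R_5$

*Proof of Theorem 1.2.* We continue with the notation above. By Claims 3 and 4, $k=2$ and every point has exactly two neighbors of its own color. Fix an infeasible $x$, and name the coordinates so that $\Gamma_x$ has edges $ac,bc,pq$. Then
$$x^a,x^b,x^c,x^{ab},x^{pq}\in S,\qquad x,x^p,x^q,x^{ac},x^{bc}\in\overline S.$$
Counting the neighbors of $x^c$ shows that $x^{cp},x^{cq}\in S$. Counting those of $x^a$, $x^b$ and $x^p$ shows that each of
$$\{x^{ap},x^{aq}\},\qquad\{x^{bp},x^{bq}\},\qquad\{x^{ap},x^{bp}\}$$
contains exactly one feasible point. After possibly swapping $p$ and $q$, we have $x^{ap},x^{bq}\in S$ and $x^{aq},x^{bp}\in\overline S$.

This fixes all colors within distance two of $x$, and Claim 1 fixes the rest. The set $R_5$ also gives antipodal points different colors, and it has exactly this pattern at $x=00001$ with $(a,b,c,p,q)=(2,3,5,4,1)$. So $S$ is isomorphic to $R_5$. $\square$

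## 4. CUBE-IDEALNESS AND THE TWO CONJECTURES

### 4.1. Convex hulls

Twisting permutes the induced clutters and preserves the form of $(*)$. Also, $B$ is a cover of $\operatorname{ind}(S)$ exactly when $x(B)\ge1$ is valid for $S$.

*Proof of Theorem 1.3.* Lemma 2.1 gives (i) $\Leftrightarrow$ (ii).

**(ii) $\Rightarrow$ (iii):** Take any inequality valid for $S$. After twisting, it reads $w^\top x\ge\beta$ with $w\ge\mathbf 0$. If $\beta\le0$, it follows from $x\ge\mathbf 0$. Otherwise scale it so that $\beta=1$. Then $w\in Q(\operatorname{ind}(S))$, so $w$ dominates a convex combination of incidence vectors of covers $B$. The inequality thus follows from $x\ge\mathbf 0$ and the valid inequalities $x(B)\ge1$.

**(iii) $\Rightarrow$ (ii):** After twisting, it is enough to treat $\operatorname{ind}(S)$. Suppose $w$ is a non-integral extreme point of $Q(\operatorname{ind}(S))$. Then $w$ dominates no convex combination of incidence vectors of covers. By separation, some $y\ge\mathbf 0$ satisfies $w^\top y<1$ and $y(B)\ge1$ for all covers $B$. Choose such a $y$ that is coordinatewise minimal. Every $j$ with $y_j>0$ then lies in a cover $B_j$ with $y(B_j)=1$. In particular, $y\le\mathbf 1$.

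The inequality $w^\top x\ge1$ is valid for $S$, so $y\notin\operatorname{conv}(S)$. Hence $y$ violates a valid inequality $(*)$; choose one with $|J|$ minimum. Then $J\ne\emptyset$, as otherwise $I$ would be a cover. Take $j\in J$. The violation forces $y_j>0$.

Now consider $(*)$ for the sets $I\cup(B_j-\{j\})$ and $J-\{j\}$. It is valid for $S$: use the cover $B_j$ when $x_j=0$, and the original inequality when $x_j=1$. Since $y(B_j-\{j\})=1-y_j$, the point $y$ violates it too. This contradicts the choice of $J$. $\square$

### 4.2. The equivalence

*Proof of Theorem 1.4.* Assume the $\tau=2$ Conjecture, and let $S$ be strictly polar with an ideal cuboid. A minimally non-packing minor of this cuboid would be ideal, so it would have $\tau=2$, and then it would pack by Lemma 2.2 (a). There is therefore no such minor, and the cuboid has the packing property.

Conversely, let $\mathcal C$ be an ideal minimally non-packing clutter on $[n]$ with $\tau(\mathcal C)\ge3$. Put
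$$S:=\{\chi_X: X\subseteq[n]\text{ contains a member of }\mathcal C\}.$$
For $Z\subseteq[n]$ and $\chi_X\in S$, we have $\chi_{X\cup Z}\in S$ and $X\triangle Z\supseteq X-Z=(X\cup Z)\triangle Z$. So the induced clutter at $\chi_Z$ has the same members as $\mathcal C/Z$, and is ideal. By Lemma 2.1, $\operatorname{cuboid}(S)$ is ideal. It lacks the packing property, since it has the minor $\operatorname{ind}(S)=\mathcal C$.

It remains to check that $S$ is strictly polar. Fixing the coordinates in $I$ to $0$ and those in $J$ to $1$ leaves the incidence vectors of the sets that contain a member of $\mathcal M:=\mathcal C\setminus I/J$. If $\tau(\mathcal M)\le1$, these vectors agree on a coordinate.

Otherwise the ground set of $\mathcal M$ splits into two parts that each contain a member, and the parts give antipodal points. For proper $\mathcal M$, the split exists because $\mathcal M$ packs. For $\mathcal M=\mathcal C$, it exists because $\mathcal C\setminus e$ packs and has $\tau\ge2$, for any element $e$. So $S$ refutes the Polarity Conjecture. $\square$

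## 5. CONCLUDING REMARKS AND AN OPEN QUESTION

By Theorems 1.1 and 1.2, a strictly non-polar set of degree $k\ge3$ has dimension at most $2k$. This excludes degree $3$ in dimension $7$ without a computer. It also excludes degree $4$ in dimension $9$, which the enumeration in [1] did not reach. That enumeration shows that the bound $2k$ is attained for $k=3$. Our argument gives no information at $n=2k$, because the proof of Claim 1 needs $n>2k$.

**Question 5.1.** *Is there a strictly non-polar set of degree $k$ and dimension $2k$ for some $k\ge4$?*
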